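# SHRINKING A NORMAL MEAN VECTOR TO CONSTRAINTS OF WHICH SOME MAY FAIL

Claude

*Autonomous unpublished manuscript*

**(Estimators that shrink to unions of products of convex sets)**

## I. INTRODUCTION

Let $X$ be normal in $\mathbb R^p$ with unknown mean $\theta$ and identity covariance, and let the loss be $\|\hat\theta-\theta\|^2$. The estimator $X$ is minimax with constant risk $p$. For a closed set $Q$, let $P(X)$ be the nearest point of $Q$ to $X$, which is almost surely unique. We say that an estimator *shrinks to $Q$* if it has the form

$$\hat\theta(X)=X-a(X)\,(X-P(X))$$

for some measurable function $a\ge0$.

James and Stein [9] dominated $X$ by shrinking to a point. Bock [3] did so by shrinking to the solution set of a system of linear inequalities, provided that this polyhedron has a face of codimension at least three. Kuriki and Takemura [10] extended that construction to convex sets with smooth or piecewise smooth boundary.

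The inequalities in [3] are only suspected to hold, yet the target requires all of them to hold. We ask what happens when the target allows a few exceptions. Divide $\theta$ into $m$ disjoint blocks and attach a system of constraints to each block. Let $Q$ be the set on which at most $k$ of the systems fail, where $1\le k<m$. Then $Q$ is a nonconvex union of polyhedra. Can an estimator shrink to $Q$ and dominate $X$?

We answer this for all such targets, with arbitrary closed convex constraints on the blocks. For linear constraints the rule is:

> Domination is possible exactly when some collection of more than $k$ systems, including every system whose solution set is a hyperplane, has **average** rank greater than two.

In particular, no estimator that shrinks to the set of $k$-sparse vectors dominates $X$, however large $p-k$ is. The same holds for the set of vectors with at most $k$ positive coordinates. For group sparsity with groups of equal size, domination is possible exactly when that size is at least three.

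A second threshold concerns the reward for correct information. Suppose that the constraints are linear equations and that $Q$ says that at least one of the $m$ systems holds. Then a minimax estimator that shrinks to $Q$ can save a fixed amount of risk throughout $Q$ exactly when every system has rank at least $2m$.

The closest earlier work with several targets is the multiple shrinkage of George [7], recently extended to proper Bayes rules by Bhagwat, Strawderman and George [1]. Those estimators average over the targets and do not select the nearest one. Srinath and Venkataramanan [13] select a target from the data and obtain asymptotic domination. Perlman and Chaudhuri [12] show that a target chosen from the data can reverse the Stein effect. The difficulty with selection is that $P$ jumps where two pieces of $Q$ are equally near, so Stein's identity [15] acquires a surface term; see Mikkelsen and Hansen [11]. We know of no earlier necessary and sufficient condition for the present targets.

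Section II states the results. Section III outlines the proofs, Section IV gives them, and the appendix contains two lemmas.

## II. EXISTENCE OF DOMINATING ESTIMATORS

Write $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{p_i}$. Let $K_i$ be a nonempty closed convex proper subset of $\mathbb R^{p_i}$, and let $d_i$ be the codimension of its lineality space. For a polyhedron, $d_i$ is the rank of the defining system and also the largest codimension of a face. Let $\mathcal H$ be the set of $i$ for which $K_i$ is a hyperplane; a point of $\mathbb R^1$ counts as a hyperplane. For $1\le k<m$ put

$$Q=\{\theta:\ \theta_i\notin K_i\text{ for at most }k\text{ indices }i\}.$$

**THEOREM 1.** *Consider the following condition: there is a set $J\subset\{1,\dots,m\}$ with*

$$J\supset\mathcal H,\qquad |J|>k,\qquad \sum_{i\in J}d_i>2|J|. \tag{$*$}$$

a) *If the condition holds, some estimator that shrinks to $Q$, with $0\le a<1$, has risk less than $p$ at every $\theta$.*

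b) *If the condition fails, every minimax estimator that shrinks to $Q$ equals $X$ almost everywhere.*

**THEOREM 2.** *Let the $K_i$ be affine subspaces, and let $k=m-1\ge1$. There is a minimax estimator that shrinks to $Q$ and satisfies*

$$\sup_{\theta\in Q}E_\theta\|\hat\theta-\theta\|^2<p$$

*if and only if $d_i\ge2m$ for every $i$.*

*Remark.* The estimator in Theorem 1 a) is explicit. Enlarge $J$ to contain every $i$ with $d_i\ge2$, which preserves $(*)$. Put

$$j=|J|,\quad d=\sum_{i\in J}d_i,\quad \tau=\frac{d-2j}{2j},\quad r_i=\operatorname{dist}(X_i,K_i),\quad \rho=\frac1j\sum_{i\in J}r_i .$$

Define

$$a_0(X)=\frac{\tau}{\rho^2}\prod_{i\in J}\Big(\frac{\rho}{r_i}\Big)^{d_i-1} \tag{1}$$

when $\rho^2\ge2\tau d$, $\ \rho\max_{i\in J}|r_i-\rho|\le\tau$, and $X_i\in K_i$ for all $i\notin J$. Put $a_0=0$ otherwise. For polyhedra, take $a=a_0$ if each $X_i$, $i\in J$, projects to a face of codimension $d_i$, and take $a=0$ if not. This estimator acts only near ties, and its gain may be very small. No constants are optimized in either theorem.

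*Example 1.* If all the $d_i$ are equal, the condition is $d_i\ge3$, whatever $m$ and $k$ are. This gives the statements about sparsity and signs in the introduction.

*Example 2.* For the information "$\theta_1\in K_1$ or $\theta_2\in K_2$" the condition is $d_1+d_2\ge5$. So the union of a line and its orthogonal hyperplane permits domination in $\mathbb R^5$ but not in $\mathbb R^4$, although the line alone permits it in $\mathbb R^4$.

*Example 3.* Take $m=4$, $k=1$ and $K_1=K_2=\{0\}\subset\mathbb R^3$. Domination is possible if the other two constraints are the scalar inequalities $\theta_3\le0$ and $\theta_4\le0$. It is impossible if they are sharpened to $\theta_3=0$ and $\theta_4=0$.

## III. OUTLINE OF THE PROOFS BY PARTS

A. The lineality spaces are removed.

B. We condition on the normal rays that contain the blocks. What remains is an inequality for the distances $r_i$, supplied by Lemma 2. This proves Theorem 1 a).

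C. Theorem 1 b) is reduced to a downward induction on $j$. The claim is that a minimax estimator barely shrinks where the $j$ largest distances are large and nearly tied.

D. The risk inequality is integrated against a prior concentrated near such a tie. The result is a differential inequality for the amount $\ell(s)$ of shrinkage at distance $s$.

E. The terms of this inequality are bounded. The failure of $(*)$ enters through a single volume estimate.

F. Unless $\ell$ is exponentially small, it must grow impossibly fast. This completes the induction.

G. Estimators like (1) are combined over all subsets of blocks, each paying for the boundary loss of the smaller subsets. This proves sufficiency in Theorem 2.

H. The gain integrated out to distance $s$ is shown to be at most of order $s^{\sum d_i-2m}$. This proves necessity in Theorem 2.

Working on normal cones separately is the idea of [3]. The use of priors and differential inequalities follows the admissibility arguments of Blyth [2], Stein [14] and Brown [4].

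## IV. PROOF OF THE THEOREMS

**A.** Put $F(x)=a(x)(x-P(x))$. The gain over $X$ is

$$\Delta(\theta)=E_\theta\big[2(X-\theta)\cdot F(X)-\|F(X)\|^2\big].$$

Write $x=(x^0,x')$, where $x^0$ is the component in the product of the lineality spaces. The vector $x-P(x)$ depends only on $x'$ and has no $x^0$ component. An estimator for the problem in $x'$ therefore yields one for the full problem with the same gain.

Conversely, given $F$ with $\Delta\ge0$, average it over a standard normal $x^0$. By Jensen's inequality the average has gain at least $\Delta(0,\theta')$. Since $a\ge0$, it vanishes almost everywhere only if $F$ does.

We may thus assume that $p_i=d_i$ and that no $K_i$ contains a line. After a translation, $K_i=\{0\}$ whenever $K_i$ is a point. In particular, $K_i=\{0\}\subset\mathbb R$ for $i\in\mathcal H$.

Let $r_i(x)=\operatorname{dist}(x_i,K_i)$, with ordered values $r_{(1)}\ge\dots\ge r_{(m)}$ and $r_{(m+1)}=0$. Let $n_i=\nabla r_i$ be the outer unit normal where $r_i>0$. Let $S=S(x)$ index the $m-k$ smallest distances. Then

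$$F_i=a\,r_in_i\quad(i\in S),\qquad F_i=0\quad(i\notin S).$$

We write $r_S$ for the vector $r$ with its coordinates outside $S$ set to zero. When a set $J$ of size $j$ is under discussion, $\rho$ is the mean of the $r_i$ over $J$, and $v=(r_i-\rho)_{i\in J}$. The standard normal density in any dimension is $\varphi$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**B.** Assume $(*)$ and enlarge $J$ as in the Remark. Each $K_i$ with $i\notin J$ is an interval of positive length, so $X_i\in K_i$ has positive probability. Take

$$a=a_0\prod_{i\in J}h_i(X_i),$$

where $h_i\in[0,1]$ is the function in Lemma 1 c). For polyhedra this is the estimator of the Remark.

Where $a_0>0$ we have $|v_i|/\rho\le\tau/\rho^2\le1/(2d)$. Hence

$$a_0\,\rho\max_i r_i\le\tau\Big(1-\frac1{2d}\Big)^{-(d-j+1)}<2\tau, \tag{2}$$

and in particular $a<1$.

Use $a^2\le a_0^2\prod h_i$, and apply Lemma 1 c) to write $x_i=y_i(n_i)+r_in_i$ for $i\in J$. Put $\eta_i=(\theta_i-y_i(n_i))\cdot n_i$. Then $\Delta(\theta)$ is at least an integral over the normals, with positive weight, of

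$$\tau\int\rho^{d-j-2}\big\{2(r-\eta)\cdot r_S-a_0\|r_S\|^2\big\}e^{-\|r-\eta\|^2/2}\,dr .$$

Here $r\in\mathbb R^J$ ranges over the region specified after (1), and $S$ picks out its $j-k$ smallest coordinates. By Lemma 2 with $\alpha=d-2j$ and $\rho_1=\infty$, this is at least

$$\tau\int\rho^{d-j-3}\Big(\sum_{i\in S}r_i\Big)\big\{2\tau-a_0\,\rho\max_i r_i\big\}e^{-\|r-\eta\|^2/2}\,dr,$$

which is positive by (2). This proves Theorem 1 a).

**C.** Suppose that no set satisfies $(*)$ and that $\Delta\ge0$. The triangle inequality gives $E_\theta\|F\|^2\le4p$ for all $\theta$. So the integrals of $\|F\|^2$ over unit balls are uniformly bounded.

Let $\omega(x)=\prod_i\omega_i(x_i)$, with $\omega_i$ from Lemma 1. Then $\log\omega$ is Lipschitz, $F(x)\cdot\nabla\omega(\theta)\ge0$ for almost all pairs $(x,\theta)$, and

$$\int_{\|r(x)\|\le R}(1+\|F\|^2)\,\omega\,dx\le C(1+R)^p. \tag{3}$$

Call a set *negligible* if $\|F\|^2e^{c\|r\|^2}\omega$ is integrable over it for some $c>0$. For $0<\varepsilon<1$ put

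$$D_j(\varepsilon)=\{x:\ r_{(j)}(x)\ge(1-\varepsilon)r_{(1)}(x)\}.$$

Parts D to F prove the following.

*Claim. If $k<j\le m$ and $D_{j+1}(\varepsilon_0)$ is negligible, then $D_j(\varepsilon')$ is negligible for some $\varepsilon'>0$.*

We first show that the Claim suffices. Since $F=0$ on $D_{m+1}(1/2)$, induction makes some $D_{k+1}(\varepsilon)$ negligible. Let $\pi_s=\omega\,\psi_s(r_{(1)})$, where $\psi_s$ equals one up to $s$, zero from $s+1$ on, and is linear in between. Integrating $\int\Delta\pi_s\ge0$ by parts in $\theta$ gives

$$\iint\|F(x)\|^2\pi_s(\theta)\varphi(x-\theta)\le2\iint_{s\le r_{(1)}(\theta)\le s+1}\|F_{i(\theta)}(x)\|\,\omega(\theta)\varphi(x-\theta),$$

where $i(\theta)$ is the index of the largest $r_i(\theta)$.

By (3), the pairs with $\|x-\theta\|>\varepsilon s/4$ contribute $o(1)$ to the right side as $s\to\infty$. For the other pairs, $F_{i(\theta)}(x)\ne0$ forces

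$$(1-\varepsilon/4)s\le r_{(k+1)}(x)\le r_{(1)}(x)\le(1+\varepsilon/4)s+1 .$$

For large $s$ this puts $x$ in $D_{k+1}(\varepsilon)$. These pairs therefore also contribute $o(1)$, by negligibility, (3) and the Cauchy–Schwarz inequality. Since $\pi_s$ increases to $\omega>0$, we get $F=0$ almost everywhere.

**D.** Fix a set $J$ of size $j>k$. Let $J_0=\mathcal H\setminus J$, and let $J_1$ consist of the other indices outside $J$. Since $J\cup\mathcal H$ does not satisfy $(*)$,

$$\sum_{i\in J}(d_i-2)\le|J_0|. \tag{4}$$

Choose small positive numbers $\varepsilon,\delta,\kappa_0$ in that order, each small in terms of $\varepsilon_0$, the fixed data and the preceding ones. Let $0<\kappa\le\kappa_0$, and let $s$ be large. **All constants below, and the lower bound on $s$, are independent of $\kappa$.**

Let $\chi$ be smooth and nonincreasing, equal to one on $[0,\varepsilon]$ and to zero on $[2\varepsilon,\infty)$. Put $\lambda=\sqrt\kappa\,\rho(\theta)$ and

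$$\pi_0(\theta)=\omega\;\chi\Big(\frac{\|v\|}{\rho}\Big)\exp\Big\{-\frac\kappa2\|v\|^2+\kappa\sum_{i\in J_1}r_i^2\Big\},\qquad
\pi(\theta)=\pi_0(\theta)\prod_{i\in J_0}e^{-\lambda^2/2}\cosh\lambda\theta_i .$$

Note that $\pi_0$ does not involve the blocks in $J_0$. Define

$$\Omega=\{x:\ \|v(x)\|\le3\varepsilon\rho(x),\ \ r_i(x)\le(1-\varepsilon_0/2)\rho(x)\text{ for }i\notin J\}.$$

On $\Omega$ the blocks in $J$ have the largest distances. So $S$ consists of $J_0$, $J_1$ and the $j-k$ indices of $J$ with the smallest distances.

Write $z=x-\theta$. Let $[g]_s$ be the integral of $g(x,\theta)\varphi(z)$ over all $x$ and over the convex surface $\{\rho(\theta)=s\}$, with $\sqrt j$ times surface measure. Since $\|\nabla\rho\|=j^{-1/2}$, integrating $[g]_s$ in $s$ gives the ordinary double integral. Call a pair *near* if $\|z\|\le\delta s$, and *far* otherwise.

*Tail estimate.* Each integrand $g$ in this part vanishes unless $\|r(x)\|\le C(s+\|z\|)$, and satisfies

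$$|g|\le C\,(\|F(x)\|+\|F(x)\|^2)\,\omega(\theta)\,(s+\|z\|)^C\exp\{C\sqrt\kappa\,(s+\|z\|)^2\}.$$

For fixed $x$, the shell $R-1\le\|z\|<R$ meets the convex surface in area at most $CR^p$. On that shell, $\omega(\theta)\le e^{CR}\omega(x)$. Summing over shells and using (3), we see that the far pairs contribute $O(e^{-cs^2})$ when $\kappa_0$ is small. The near pairs with $x\in D_{j+1}(\varepsilon_0)$ have $\|r(x)\|\ge s/2$. By negligibility and Cauchy–Schwarz, they too contribute $O(e^{-cs^2})$.

Now integrate $\Delta\ge0$ against $\pi$ over the part of the surface where $r_i(\theta)\le s$ for all $i\notin J$. This restriction on $\theta$ may be replaced by the restriction $x\in\Omega$, with error $O(e^{-cs^2})$. To see this, take a near pair with $\pi(\theta)>0$.

- If $x\in\Omega$, the restriction on $\theta$ holds.
- If the restriction on $\theta$ holds and $x\notin\Omega$, then $r_i(x)>(1-\varepsilon_0/2)\rho(x)$ for some $i\notin J$. Also $r_{(1)}(x)\le(1+2\varepsilon+\delta)s$. Hence $x\in D_{j+1}(\varepsilon_0)$.

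The scalar variables $\theta_i$, $i\in J_0$, can now be integrated out, using

$$\int e^{-\lambda^2/2}\cosh(\lambda t)\,\varphi(x_i-t)\,dt=\cosh\lambda x_i$$

and its derivative in $x_i$. Through Part F, $\theta$ and $z$ omit these coordinates, as does $F$ when it is multiplied by $z$ or by a gradient. The tail estimate remains valid. With

$$y_i=\lambda|x_i|,\qquad W=1_\Omega(x)\,\pi_0(\theta)\prod_{i\in J_0}\cosh y_i,$$

we have obtained

$$\Big[\Big\{z\cdot F-a\sum_{i\in J_0}y_i\tanh y_i-\tfrac12\|F\|^2\Big\}W\Big]_s\ge-Ce^{-cs^2}. \tag{5}$$

We shall integrate all but a small piece of $z\cdot F$ by parts. Let $w\in\mathbb R^J$ be the vector $(r_i(x)1_{\{i\in S\}})_{i\in J}$ with its mean subtracted from each coordinate. Put $\kappa'=\kappa/(1+\kappa)$ and

$$Y_i=\kappa'a(x)\,w_i\,n_i(\theta)\quad(i\in J),\qquad Y_i=0\quad(i\notin J).$$

All derivatives below are in $\theta$. Since $\sum w_i=0$, we have $Y\cdot\nabla\rho=0$. Define

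$$b=F\cdot\nabla\rho,\qquad \ell(s)=[bW]_s,$$

$$U=(F-Y)\cdot\nabla\log W-\operatorname{div}Y-z\cdot Y+a\sum_{i\in J_0}y_i\tanh y_i .$$

Multiply (5) by a nonnegative test function of $s$ and integrate. Then integrate the term $z\cdot(F-Y)$ by parts, using $\nabla\varphi(z)=z\varphi(z)$. The result is, in the sense of distributions,

$$\ell'(s)\ge\big[(U+\tfrac12\|F\|^2)W\big]_s-Ce^{-cs^2}. \tag{6}$$

**E.** Consider a near pair with $W>0$. For $i\in J$, both $r_i(x)$ and $r_i(\theta)$ lie in $[s/2,2s]$. By Lemma 1 d),

$$n_i(x)-n_i(\theta)=O(\|z\|/s),\qquad n_i(x)\cdot n_i(\theta)=1-O(\|z\|^2/s^2),$$

$$z_i\cdot n_i(\theta)=r_i(x)-r_i(\theta)+O(\|z\|^2/s),\qquad \operatorname{div}n_i=O(1/s).$$

The constants here do not depend on $\varepsilon$ or $\delta$. The distances indexed by $S\cap J$ average at most $\rho(x)$, and $k\ge1$, so

$$\frac{as}{4j}\le b\le a\Big(1-\frac1j\Big)(1+\delta)s\le\frac{j}{j+1}\,as. \tag{7}$$

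Both $S\cap J$ and $J\setminus S$ are nonempty. Therefore, at $x$,

$$-\sum_{i\in S\cap J}v_i=\frac1j\sum_{i\in S\cap J}\ \sum_{l\in J\setminus S}(v_l-v_i)\ge j^{-3/2}\|v\| .$$

Since $w\cdot v=\sum_{S\cap J}(\rho+v_i)v_i$ and $\|v\|\le3\varepsilon\rho$, it follows that

$$-w\cdot v(x)\ge cs\|v(x)\|. \tag{8}$$

We bound $U$ by treating the factors of $W$ in turn.

(i) *The factor $e^{-\kappa\|v\|^2/2}$.* We have $\operatorname{div}Y=O(\kappa a)$ and

$$(F-Y)\cdot\nabla\tfrac12\|v\|^2=(1-\kappa')\,a\,w\cdot v(\theta)+O(a\|z\|^2), \tag{9}$$

$$z\cdot Y=\kappa'a\,w\cdot(v(x)-v(\theta))+O(\kappa a\|z\|^2).$$

As $\kappa(1-\kappa')=\kappa'$, the terms in $v(\theta)$ cancel; this is the purpose of $Y$. By (8), this factor and the terms $-\operatorname{div}Y-z\cdot Y$ together contribute at least

$$\kappa a\{cs\|v(x)\|-C(1+\|z\|^2)\}.$$

(ii) *The factor $\chi$.* Where $\chi'\ne0$ we have $\|v(\theta)\|\ge\varepsilon s$. Then (9) is nonpositive by (8), because $\delta$ is small compared with $\varepsilon$. Also $b\ge0$. Thus $\|v\|/\rho$ does not increase in the direction $F-Y$, and the contribution is nonnegative.

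(iii) *The factor $\omega$.* Each $F_i-Y_i$ is a nonnegative multiple of an outer normal of $K_i$, up to an error $O(\kappa a\|z\|)$. By Lemma 1 a), the contribution is at least $-C\kappa a\|z\|$.

(iv) *The factors $e^{\kappa r_i^2}$, $i\in J_1$.* The map $r_in_i$ is 1-Lipschitz, so each contributes at least

$$2\kappa a\,r_i(\theta)\,(r_i(\theta)-\|z\|)\ge\kappa a\Big\{\Big(2-\frac1{j+1}\Big)r_i(\theta)^2-(j+1)\|z\|^2\Big\}.$$

(v) *The factors $\cosh y_i$, $i\in J_0$.* Each contributes, together with its term in the last sum of $U$,

$$(b/s+a)\,y_i\tanh y_i\ge(b/s+a)\log\cosh y_i .$$

Put

$$\beta=2+\frac1j,\qquad V=\kappa\sum_{i\in J_1}r_i(\theta)^2+\sum_{i\in J_0}\log\cosh y_i .$$

Adding (i) to (v) and using (7) gives $sU\ge b\Gamma$, where

$$\Gamma=c\kappa s\|v(x)\|+\beta V-C\kappa(1+\|z\|^2).$$

Since $0\le b\le\|F\|$, for every $\Lambda\ge\kappa$ we get

$$sU+\tfrac s4\|F\|^2\ge\Lambda b-\frac{(\Lambda-\Gamma)_+^2}{s}. \tag{10}$$

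It remains to integrate the last term. Work on the shell $R-1\le\|z\|<R$ and put $L=\Lambda/\kappa+R^2$. Recall that $\log\cosh y\ge c\min(y,y^2)$. Thus $\Gamma<\Lambda$ implies

$$\|v(x)\|\le CL/s,\qquad |x_i|\le CL/s\ \ (i\in J_0),\qquad r_i(x)\le CL\ \ (i\in J_1).$$

It also implies

$$\Lambda-\Gamma\le C\kappa L,\qquad W\le\omega(\theta)e^V\le C\omega(x)\exp\{\Lambda/\beta+C\kappa R^2+CR\}.$$

Moreover $|\rho(x)-s|\le R$. By Lemma 1 b) and (4), the integral of $\omega$ over the possible values of $x$ is at most

$$CL^C\,s^{\sum_J(d_i-1)}\,s^{-(j-1)}\,s^{-|J_0|}\le CL^Cs .$$

The integral of $\varphi(z)$ over $\theta$ in the shell is at most $CR^pe^{-(R-1)^2/2}$. Summing over $R$, we find that the near pairs contribute at most

$$M(\Lambda)=C\kappa^2(\Lambda/\kappa)^Ce^{\Lambda/\beta} \tag{11}$$

to $[(\Lambda-\Gamma)_+^2W]_s/s$.

**F.** Let $t$ be large and take $\kappa=e^{-c_0t^2}$. Choose $c_0>0$ so small that all tail errors, even when multiplied by $s$, are at most $\kappa^2$ for $s\ge t$. Let $\mathcal E(s)$ be the contribution of the near pairs to $[\|F\|^2W]_s$. After enlarging the constant in (11), inequalities (6) and (10) give

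$$s\ell'(s)\ge\Lambda\ell(s)+\tfrac s4\mathcal E(s)-M(\Lambda)\qquad(s>t,\ \Lambda\ge\kappa). \tag{12}$$

Hence $\ell$ has a right-continuous version for which

$$s^{-\Lambda}\{\ell(s)-M(\Lambda)/\Lambda\} \tag{13}$$

is nondecreasing for every $\Lambda\ge\kappa$. The bounds in the tail estimate also give $-\kappa^2\le\ell(s)\le e^{Cs^2}$.

We show that $\ell\le M(\kappa)/\kappa$ on $(t,\infty)$. If not, (13) with $\Lambda=\kappa$ gives $\ell(s)\to\infty$. Choose $\beta'\in(2,\beta)$ and then $h>0$ with $1+\beta'h>e^{2h}$. For large $s$, the value $\Lambda=\beta'\log\ell(s)$ satisfies $M(\Lambda)/\Lambda\le\ell(s)/2$. So (13) gives

$$\log\ell(e^hs)\ge(1+\beta'h)\log\ell(s)-\log2 .$$

On iteration, $s^{-2}\log\ell(s)$ is unbounded, which is a contradiction.

Thus $|\ell|\le C\kappa$ on $(t,\infty)$. Dividing (12) by $s$, taking $\Lambda=\kappa$ and integrating yields

$$\int_t^{t+1}\mathcal E(s)\,ds\le Ce^{-c_0t^2}.$$

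Let $\Omega_J=\{x\in\Omega:\|v(x)\|\le\varepsilon\rho(x)/2\}$. Suppose that $x\in\Omega_J$, $|\rho(x)-t-\frac12|\le\frac14$ and $\|z\|\le\frac14$. Then $t\le\rho(\theta)\le t+1$ and $\chi=1$. Since $\kappa t^2$ is bounded, $W\ge c\,\omega(x)$. The integral of $\|F\|^2\omega$ over these $x$ is therefore at most $Ce^{-c_0t^2}$.

This holds for every large $t$, and $\|r\|\le C\rho$ on $\Omega_J$. Together with (3), it shows that $\Omega_J$ is negligible.

Finally, let $\varepsilon'$ be small. A point of $D_j(\varepsilon')\setminus D_{j+1}(\varepsilon_0)$ lies in $\Omega_J$, where $J$ indexes its $j$ largest distances. There are finitely many sets $J$, so the Claim follows. Theorem 1 is proved.

**G.** In Theorem 2 we have $K_i=\{0\}\subset\mathbb R^{d_i}$, and $S$ is the index of the smallest norm. Assume that $d_i\ge2m$ for all $i$. Put $\rho_0=\sqrt{2m}$, and let $\alpha_J=\sum_{i\in J}d_i-2m$ for nonempty $J$. Define

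$$a_{\{i\}}=(1+r_i^2)^{-m}\quad\text{on}\quad\Big\{\min_{l\ne i}r_l\ge\max(r_i,\rho_0)\Big\}.$$

For $j=|J|\ge2$ define

$$a_J=\frac{\rho^{\alpha_J+j-2}}{\prod_{i\in J}r_i^{d_i-1}}\quad\text{on}\quad\Big\{\rho_0\le\rho\le\min_{l\notin J}r_l,\ \ \rho\max_{i\in J}|v_i|\le\frac jm\Big\}.$$

An empty minimum is $\infty$, and each function is zero off the indicated set. For $j\ge2$ we have $a_J\le C/\rho^2$.

Fix the directions $n_i$, and put $\eta_i=\theta_i\cdot n_i$ and $g(r)=e^{-\|r-\eta\|^2/2}$. The conditional law of $r$ is proportional to $d\mu=g\prod r_i^{d_i-1}dr$. Put

$$L_J=\int a_J\,(r-\eta)\cdot r_S\,d\mu,\qquad N_{\{i\}}=\int\frac{a_{\{i\}}}{1+r_i^2}\,d\mu,\qquad N_J=\int a_J\,d\mu\quad(j\ge2).$$

Then $\int a_J^2\|r_S\|^2d\mu\le CN_J$ for every $J$. We show that

$$2L_J\ge N_J-C\sum_{l\notin J}N_{J\cup\{l\}}. \tag{14}$$

Fix the $r_l$ with $l\notin J$, and let $\rho_1$ be their minimum. For $J=\{i\}$, integrate by parts on $[0,\rho_1]$, using

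$$\frac{d}{dr}\,\frac{r^{d_i}}{(1+r^2)^m}\ge\frac{d_i\,r^{d_i-1}}{(1+r^2)^{m+1}} .$$

For $j\ge2$, apply Lemma 2 with $q=1$ and $\tau=j/m$; this is allowed because $\alpha_J\ge2j$. In both cases the main term integrates to at least $N_J/2$. The boundary loss is at most $C\rho_1^{\alpha_J}$ times the largest value of $g$ on the section $\rho=\rho_1$ of the support of $a_J$.

Suppose that $\rho_1=r_l$. Viewed in $\mathbb R^{J\cup\{l\}}$, a point of this section has mean $\rho_1$ and deviation $(v,0)$. Consider the $j$-dimensional ball of radius $1/(m\rho_1)$ about it, within the hyperplane of mean $\rho_1$. This ball lies in the corresponding section for $J\cup\{l\}$.

On that larger section, $g$ is within constant factors of a multiple of the convex function $e^{\eta\cdot r}$. So the value of $g$ at the center of the ball is at most $C\rho_1^j$ times its integral over the larger section. Multiply by $\rho_1^{\alpha_J}r_l^{d_l-1}$ and integrate over the distances that were fixed. The resulting power of $\rho_1$ is $\alpha_{J\cup\{l\}}+(j+1)-2$, so the loss is at most $CN_{J\cup\{l\}}$. This proves (14).

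Take $a=\sum_J\gamma^{\,m+1-|J|}a_J$ with $\gamma>0$ small. By (14),

$$\int\{2a\,(r-\eta)\cdot r_S-a^2\|r_S\|^2\}\,d\mu\ge(1-C\gamma)\sum_J\gamma^{\,m+1-|J|}N_J .$$

For small $\gamma$ we have $a<1$, and averaging over the directions gives

$$\Delta(\theta)\ge\tfrac12\gamma^m\sum_iE_\theta\frac{a_{\{i\}}}{1+r_i^2}>0 .$$

If $\theta_i=0$, the event that $r_i\le1$ and $r_l\ge\rho_0$ for all $l\ne i$ has probability bounded below, whatever the other blocks of $\theta$ are. Hence $\inf_Q\Delta>0$.

**H.** Conversely, suppose that $\Delta\ge0$ and $\inf_Q\Delta>0$. By Theorem 1, $p=\sum d_i>2m$. Take $J=\{1,\dots,m\}$, and for large $s$ put

$$f(v)=e^{-\sqrt{1+\|v\|^2}},\qquad \pi=e^{-r_{(1)}/s}(1+f(v)),\qquad \bar\pi(x)=E\,\pi(x+Z),$$

where $Z$ is standard normal.

The uniform bound on the integrals of $\|F\|^2$ over unit balls makes $\Delta$ Lipschitz. So $\Delta\ge c$ within a fixed distance of $Q$, and

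$$\int\Delta\pi\ge c\,s^{p-d_i}\qquad\text{for every }i. \tag{15}$$

For an upper bound, let $i$ now be the index of the smallest $r_i(x)$. Let $\partial$ denote differentiation in the direction $n_i(x)$, which is the direction of $F(x)$. Integrating by parts and completing the square gives

$$\int\Delta\pi=\int\big(-2\|F\|\,\partial\bar\pi-\|F\|^2\bar\pi\big)\,dx\le\int\frac{(\partial\bar\pi)_-^2}{\bar\pi}\,dx. \tag{16}$$

We have $\bar\pi\ge ce^{-r_{(1)}/s}$. With $\theta=x+Z$,

$$\partial\bar\pi(x)=E\Big[n_i(x)\cdot n_i(\theta)\,e^{-r_{(1)}(\theta)/s}\Big\{(\nabla f)_i(v(\theta))-\frac{1+f(v(\theta))}{s}\,1_{\{r_i(\theta)=r_{(1)}(\theta)\}}\Big\}\Big].$$

Put $A=e^{-r_{(1)}(x)/s-\|v(x)\|}$. The event in the indicator requires $\|Z\|\ge c\|v(x)\|$, so the second term contributes $O(A/s)$. The first contributes $O(A)$. Consequently the region $\|v\|>\rho/2$, and any fixed bounded region, contribute $O(1)$ to (16).

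On the remaining region, Lemma 1 d) gives

$$v(\theta)=v(x)+\zeta+O(\|Z\|^2/\rho),\qquad n_i(x)\cdot n_i(\theta)=1+O(\|Z\|/\rho),$$

where $\zeta$ is standard normal in the space of vectors with sum zero. Both $v(\theta)$ and $v(x)+\zeta$ lie within $\|Z\|$ of $v(x)$. The first two derivatives of $f$ are $O(e^{-\|v\|})$. Hence

$$\partial\bar\pi=e^{-r_{(1)}/s}\,E(\nabla f)_i(v+\zeta)+O\big(A(\rho^{-1}+s^{-1})\big).$$

By rotational symmetry, $E\nabla f(v+\zeta)=-\psi(\|v\|)\,v/\|v\|$ for some function $\psi$. In orthonormal coordinates $u$ with first basis vector $e_1$, reflection in $u_1=0$ gives

$$\psi(t)=\int_{u_1>0}\Big(-\frac{\partial f}{\partial u_1}\Big)\varphi(u-te_1)(1-e^{-2tu_1})\,du\ge c\min(t,1)e^{-t}.$$

For the last step, restrict the integral to the unit ball about $(t+2)e_1$. The smallest coordinate of $v$ satisfies $-v_i\ge\|v\|/m$. Therefore

$$\partial\bar\pi\ge A\big\{c\min(\|v\|,1)-C(\rho^{-1}+s^{-1})\big\}.$$

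For large $\rho$ and $s$, the right side is negative only if $\|v\|\le C(\rho^{-1}+s^{-1})$. Since $p>2m$, (16) is at most

$$C+C\int_1^\infty e^{-\rho/s}(\rho^{-1}+s^{-1})^{m+1}\rho^{p-m}\,d\rho=O(s^{p-2m}).$$

Comparison with (15) gives $d_i\ge2m$ for every $i$. Theorem 2 is proved.

## V. APPENDIX

**LEMMA 1.** *Let $K\subset\mathbb R^d$ be a nonempty closed convex set containing no line. Let $T(y)$ be $y$ minus its projection to $K$. Put $r=\|T\|$, and $n=T/r$ outside $K$.*

a) *There is a vector $u$ such that $u\cdot n\le0$ for every outer normal $n$, and*
$$\|y\|\le C\{1+r(y)+(u\cdot y)_+\}\quad\text{for all }y.$$
*In particular, $\omega(y)=e^{-(u\cdot y)_+}$ is nondecreasing in the direction of every outer normal.*

b) *For $t>0$, the integral of $\omega$ over $\{r\le t\}$ is at most $C(1+t)^d$. Its surface integral over $\{r=t\}$ is at most $C(1+t)^{d-1}$.*

c) *Let $h=|\det DT|$, which lies in $[0,1]$. There are a set $\Sigma$ of unit vectors of positive surface measure (counting measure if $d=1$) and points $y(n)\in K$, $n\in\Sigma$, such that $T(y(n)+tn)=tn$ for $t>0$ and, for integrable $f$,*
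$$\int fh\,dy=\int_\Sigma\int_0^\infty f(y(n)+tn)\,t^{d-1}\,dt\,dn .$$
*For a polyhedron, $h$ is almost everywhere the indicator that the projection is a vertex.*

d) *For $y,y'\notin K$,*
$$\|n(y')-n(y)\|\le\frac{2\|y'-y\|}{r(y)},\qquad 0\le r(y')-r(y)-n(y)\cdot(y'-y)\le\frac{2\|y'-y\|^2}{r(y)} .$$

*Proof.* We use the standard facts that $T$ is 1-Lipschitz and $r$ is convex.

a) If $K$ is bounded, take $u=0$. Otherwise its recession cone is closed and pointed. So the convex hull of the unit recession directions is compact and omits zero. Let $u$ be its point of least norm. Then $u$ is a recession direction, whence $u\cdot n\le0$. Also $u\cdot g\ge\|u\|^2>0$ for every unit recession direction $g$.

If the asserted bound failed on $K$, a sequence of points of $K$ would have a limiting direction $g$ with $u\cdot g\le0$. That is impossible. The bound for general $y$ follows by projection.

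b) By a), the part of $\{r\le t\}$ where $l\le(u\cdot y)_+<l+1$ lies in a ball of radius $C(1+t+l)$. A convex surface has no more area inside a ball than the bounding sphere has. Multiply the resulting volume and area bounds by $e^{-l}$ and sum over $l\ge0$.

c) The set $T^{-1}(w)$ is $w$ plus the set of maximizers of $y\mapsto w\cdot y$ on $K$. The set of maximizers depends only on the direction of $w$. It is the subdifferential of the support function, so it has at most one point for almost every $w$. By a), it is nonempty for all $w$ in a neighborhood of $-u$.

Let $\Sigma$ consist of the unit vectors with a unique maximizer $y(n)$. The formula is then the area formula for Lipschitz maps [6], written in polar coordinates. For a polyhedron, $DT$ is almost everywhere the orthogonal projection onto the normal space of the face that contains the projected point in its relative interior.

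d) The first inequality holds because $T$ is 1-Lipschitz. By convexity, the middle expression in the second lies between $0$ and $(n(y')-n(y))\cdot(y'-y)$. ∎

**LEMMA 2.** *Let $1\le q<j$, $\alpha>0$, $0<\tau\le\alpha/(2j)$ and $\sqrt{2j\tau}\le\rho_0<\rho_1\le\infty$. Write $r\in\mathbb R^j$ as $\rho\mathbf 1+v$ with $\sum v_i=0$, and normalize $dv$ so that $dr=d\rho\,dv$. Let $S$ index the $q$ smallest coordinates of $r$, and put*

$$\mathcal L=\{\rho_0\le\rho\le\rho_1,\ \ \rho\max_i|v_i|\le\tau\}.$$

*Then for every $\eta\in\mathbb R^j$, with $g(r)=e^{-\|r-\eta\|^2/2}$,*

$$\int_{\mathcal L}\rho^{\alpha+j-2}(r-\eta)\cdot r_S\;g\,dr\ \ge\ \frac{\alpha}{2j}\int_{\mathcal L}\rho^{\alpha+j-3}\Big(\sum_{i\in S}r_i\Big)g\,dr\ -\ \rho_1^{\alpha+j-1}\int_{\mathcal L\cap\{\rho=\rho_1\}}g\,dv .$$

*The last term is absent if $\rho_1=\infty$.*

*Proof.* Use the coordinates $\rho$ and $y=\rho v$. Then $\mathcal L$ is a product set, $S$ depends only on $y$, and $\rho^{\alpha+j-2}dr=\rho^{\alpha-1}d\rho\,dy$. At fixed $y$ we have $\partial r/\partial\rho=\mathbf 1-v/\rho$. Put

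$$\sigma=\frac1j\sum_{i\in S}r_i,\qquad t=r_S-\sigma(\mathbf 1-v/\rho).$$

Then $\sum t_i=0$, and

$$(r-\eta)\cdot r_S\;g=-\sigma\frac{\partial g}{\partial\rho}+(v\cdot t)\,g-(\eta\cdot t)\,g. \tag{17}$$

We integrate the three terms against $\rho^{\alpha-1}d\rho\,dy$.

*First term.* Since $\sum_Sy_i\le0$, the ratio $\sigma/\rho=(q+\rho^{-2}\sum_Sy_i)/j$ is nondecreasing in $\rho$ and at most $q/j$. Hence $\partial(\rho^{\alpha-1}\sigma)/\partial\rho\ge\alpha\rho^{\alpha-2}\sigma$. Integrate by parts and discard the positive term at $\rho_0$. This gives at least $\alpha\iint\rho^{\alpha-2}\sigma g\,d\rho\,dy$, less the boundary term in the statement.

*Second term.* We have

$$v\cdot t=v\cdot r_S+\sigma\|v\|^2/\rho\ge-j\tau\sigma/\rho\ge-\alpha\sigma/(2\rho).$$

So this term removes at most half of the integral just obtained. What remains is the main term in the statement.

*Third term.* It suffices to show that $(\eta\cdot t)g$ has a nonpositive integral for each $\rho$. We have $|v_i|/\rho\le1/(2j)$ and $\sigma\le(1-1/j)\rho$. Hence $t_i\ge0$ for $i\in S$, and $t_i\le0$ for $i\notin S$.

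We use a transposition argument of the kind familiar from ranking problems [5], [8]. Fix $\rho$ and the ordered values $v_{(1)}>\dots>v_{(j)}$. Give their $j!$ arrangements probabilities proportional to $g$, that is, to $e^{\eta\cdot v}$. Let $\mu_l$ be the expected value of $\eta_i$ at the index $i$ holding rank $l$.

Pair each arrangement with the one obtained by interchanging ranks $l$ and $l+1$. In each pair, the arrangement with the larger $\eta_i$ at rank $l$ is at least as probable as the other. Thus $\mu_1\ge\dots\ge\mu_j$.

The value $t_{[l]}$ of $t$ at rank $l$ does not depend on the arrangement. It is nonpositive for $l\le j-q$ and nonnegative for $l>j-q$. The expected value of $\eta\cdot t$ is therefore

$$\sum_l\mu_l\,t_{[l]}=\sum_l(\mu_l-\mu_{j-q})\,t_{[l]}\le0 .\qquad∎$$

## REFERENCES

[1] Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

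[2] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

[3] Bock, M. E. (1982). Employing vague inequality information in the estimation of normal mean vectors (Estimators that shrink to closed convex polyhedra). Technical Report 81-42, Department of Statistics, Purdue University.

[4] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

[5] Eaton, M. L. (1967). Some optimum properties of ranking procedures. *Ann. Math. Statist.* 38, 124–137.

[6] Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton.

[7] George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

[8] Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.* 5, 722–733.

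[9] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* 1, 361–379.

[10] Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* 75, 79–111.

[11] Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 54, 819–841.

[12] Perlman, M. D. and Chaudhuri, S. (2012). Reversing the Stein effect. *Statist. Sci.* 27, 135–143.

[13] Srinath, K. P. and Venkataramanan, R. (2016). Cluster-seeking James–Stein estimators. arXiv:1602.00542.

[14] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* 1, 197–206.

[15] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.
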